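# Steering a Quantum Decision System with Finitely Many Messages at Random Times: Polynomial for Two Target Actions, Ackermann-Complete for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lindbladian models of human decision making, the act of deciding disturbs later preferences. We study what this costs a machine that sends messages to such a decision maker and wants all but finitely many decisions to lie in a class of target actions. Suppose there are finitely many messages and the times between decisions are sufficiently random (for instance, independent with a common density). Which decision makers can be steered in this way, almost surely and from every initial state? We give a necessary and sufficient condition. A finite-step Lyapunov argument shows that, when it holds, a finite-state controller succeeds at an exponential rate. For at most two target actions, or for a classical Markov decision maker, the condition can be tested in polynomial time from rational data, and the controller needs at most one more memory state than there are messages. For three target actions the test is Ackermann-complete, even for Hamiltonian dynamics, and the memory required can grow like the Ackermann function of the dimension. For three target actions, a continuous scalar message and continuously distributed times, the problem is undecidable in dimension 48.

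## I. Introduction

Open quantum systems are used in mathematical psychology to describe preferences that oscillate and that violate the law of total probability [2], [3]. Snow, Jain and Krishnamurthy [1] placed such a decision maker in a feedback loop with a machine. They gave a Lyapunov argument for convergence to one target action, assuming among other things that the zero input makes the measurement operators diagonal. They left open classes of target actions, rates of convergence and unknown parameters. They also noted that their argument does not extend to interaction times that keep fluctuating.

This paper takes up the underlying question: *which quantum decision makers can be steered into a given class of actions, and how complex must the machine be?* For finitely many messages and sufficiently random interaction times, we answer it with no structural assumption on the Lindbladian. The answer changes abruptly between two and three target actions.

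### A. Decision Making Context

In each round the machine selects a message, which determines a Lindbladian. The human deliberates under it for a random time and then acts, which projects the psychological state. An action outside the target class $G$ is a *wrong decision*. The decision maker is *steerable* if, from every initial state, some controller makes the number of wrong decisions finite almost surely.

*Example.* A driving assistant may accept any of several safe maneuvers. It need not make the driver settle on one of them, and the driver's state need not converge. The assistant may instead have to answer each maneuver with a new message, forever.

### B. Main Results and Organization

Sec. II gives the model and the timing assumption, which all our results use. The message set $U$ is finite except in item 4. Computational statements refer to rational data.

1. Theorem 1 (Sec. III) characterizes steerability. Either a finite-state controller ends the wrong decisions at an exponential rate, or there are initial states from which every controller suffers a positive fraction of them. Corollary 1 gives one controller, with unbounded memory, that steers every steerable model without knowing it.
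2. Theorem 2 (Sec. III) assumes that $|G|\le2$, or that the dynamics obey a law of total probability, as classical Markov models do. Steerability is then decidable in polynomial time, and $|U|+1$ memory states suffice.
3. Theorems 3 and 4 (Sec. IV) are the central results. For $|G|=3$, steerability is decidable but Ackermann-complete, so no algorithm for it has primitive recursive running time. The worst-case memory in dimension $d$ lies at level $\Theta(d)$ of the Ackermann hierarchy.
4. Theorem 5 (Sec. IV) treats the message set $[-1,1]$ used in [1]. For $|G|=3$ and, for example, independent times with a common density, steerability is undecidable.

The lower bounds use specially constructed Hamiltonians. They concern the Lindbladian model class, not the particular parametrization in [1].

### C. Literature Review

Measurement feedback is usually designed for a target state or subspace that a nominal input leaves invariant; see [4], [6], [7] and the review [8]. We borrow from this literature the use of a subspace population as a Lyapunov function and the idea of retrying after a failure. Finite-step stochastic Lyapunov functions are developed in [5] and [1]. In our hard instances, no constant message keeps any state within the target class.

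The closest earlier results come from quantum program verification. Ying and Ying [9, Theorem 3.6] consider a subspace that is invariant under *all* available operations. They show that it can be reached with probability one from every state exactly when its orthogonal complement contains no nonzero invariant subspace. Our criterion has the same form, but the subspace to which it applies is neither given nor invariant. Li, Yu and Ying [10] compute the diverging states of a nondeterministic quantum program from a descending chain of finite unions of subspaces. Lemma 2 adapts their argument from one continuing outcome to several, and bounds the length of the chain. Finite-time reachability problems of quantum control are undecidable [9], [11], [12]. These works do not decide our problem or give the threshold between two and three actions.

Our hardness proof starts from Schnoebelen's theorem on counter machines with resets [13], and Lemma 7 is a version of his construction. Benedikt, Duff, Sharad and Worrell [15] also used such machines, with an algebraic test for illegal decrements, to prove hardness for polynomial automata. The classicality condition in Theorem 2 is that of Smirne et al. [16], here with projectors of arbitrary rank.

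### Notation

1. $\operatorname{supp}\sigma$ is the range of a positive semidefinite matrix $\sigma$.
2. The Ackermann functions are $A_0(x)=x+1$ and $A_{i+1}(x)=A_i^{x+1}(1)$, where exponents denote iteration. Each $A_i$ is strictly increasing, and $A_i(x)>x$.
3. ACKERMANN is the class of problems decidable in time $A_{f(n)}(f(n))$ for some primitive recursive $f$. Hardness refers to primitive recursive reductions [14].
4. *Rational data* means that all rates and matrix entries lie in $\mathbb Q(i)$.

## II. Quantum Decision Model with Random Interaction Times

This section specifies the interaction and describes the states that one message can produce.

### A. Lindbladian Model

The model has the following components.

1. A space $\mathcal H=\mathbb C^d$, with one nonzero orthogonal projector $P_a$ for each action $a$, and $\sum_aP_a=I$. We write $\mathcal H_a$ for the range of $P_a$.
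2. A nonempty target class $G$ of actions. We write $\mathcal H_G=\bigoplus_{a\in G}\mathcal H_a$, with projector $P_G$.
3. A message set $U$, finite unless stated otherwise. Message $u$ has the generator
$$\mathcal L_u\rho=D_u\rho+\rho D_u^\dagger+\sum_j\gamma_{u,j}L_{u,j}\rho L_{u,j}^\dagger,\qquad D_u=-iH_u-\tfrac12\sum_j\gamma_{u,j}L_{u,j}^\dagger L_{u,j},$$
where $H_u=H_u^\dagger$ and $\gamma_{u,j}>0$. The model is *Hamiltonian* if there are no operators $L_{u,j}$.
4. Rounds $k=1,2,\dots$, in which the machine sends $u_k$, a time $T_k$ elapses, and the human takes action $a_k$. With $\sigma=e^{T_k\mathcal L_{u_k}}\rho_{k-1}$, action $a$ has probability $\operatorname{Tr}(P_a\sigma)$ and leaves the state $\rho_k=P_a\sigma P_a/\operatorname{Tr}(P_a\sigma)$.

This is the protocol of evolution followed by projection that underlies [1]. We use the exact semigroup and treat the recommender's input as a fixed part of the generators.

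A *controller* is any randomized rule that chooses $u_k$ from past messages, times and actions. A *finite-state controller* has finitely many memory states. It draws its message from a law that depends on the memory state, and its next memory state from a law that depends on the memory state, message and action. We write $\mathcal F_k$ for the history through round $k$, including the controller's memory.

**Assumption 1.** There are a probability measure $\mu$ on $[0,\infty)$ and a constant $\kappa\in(0,1]$ with the following properties.

(a) $\mathbb P(T_k\in\cdot\mid\mathcal F_{k-1},u_k)\ge\kappa\mu(\cdot)$ for all $k$.

(b) Fix $u$, and take finitely many functions of the form $t\mapsto\operatorname{Tr}(B\,e^{t\mathcal L_u}B')$, none identically zero. Then some $t$ in the support of $\mu$ makes all of them nonzero.

*Discussion.* Part (a) allows dependent times, such as a Markov chain with a uniform minorization. Part (b) holds whenever the support of $\mu$ has a finite accumulation point, because the product of the functions is entire and not identically zero.

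Part (b) also holds when the support is an infinite subset of $\Delta t\,\mathbb N$, provided no two distinct eigenvalues of any $\mathcal L_u$ differ by a rational multiple of $2\pi i/\Delta t$. This excludes only countably many $\Delta t$. Indeed, by the Skolem–Mahler–Lech theorem [18], a nonzero linear recurrence has finitely many zeros if no ratio of distinct characteristic roots is a root of unity. A single interval reused in every round, as in [1], is not covered.

The *reference timing* is the one in which the $T_k$ are independent with law $\mu$.

### B. States Produced by One Message

A subspace is *$u$-invariant* if $D_u$ and all $L_{u,j}$ map it into itself. Let $C_u(V)$ be the smallest $u$-invariant subspace containing $V$. Note that $C_u(V+V')=C_u(V)+C_u(V')$. Put $\mathcal E_u=\int e^{t\mathcal L_u}\,d\mu(t)$.

**Lemma 1.** Under Assumption 1, every $\sigma\ge0$ satisfies
$$\sum_{t\ge0}\operatorname{supp}(e^{t\mathcal L_u}\sigma)=\operatorname{supp}(\mathcal E_u\sigma)=C_u(\operatorname{supp}\sigma).$$

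*Proof.* This is a form of the standard invariance criterion [17]. See Appendix A. ∎

## III. Machine Control to a Class of Actions

The aim of this section is to characterize steerability and to identify the cases in which it is easy to test.

### A. Safe Subspaces and Controllers

All families of subspaces below are closed under taking subspaces. We say that $u$ *holds $V$ in the family $\mathcal T$* if
$$C_u(V)\subseteq\mathcal H_G\quad\text{and}\quad P_aC_u(V)\in\mathcal T\ \text{ for all }a\in G.$$
A family is *self-holding* if each of its members is held in it by some message. Any member $V$ of a self-holding family lies in $\mathcal H_G$, and each $P_aV$ is also a member.

Let $\mathcal S_0$ contain all subspaces, and let $\mathcal S_{n+1}$ contain those that some message holds in $\mathcal S_n$. These families decrease. Members of $\mathcal S=\bigcap_n\mathcal S_n$ are called *safe*. Put
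$$\bar N=A_{d+5}\big(2(|U|+d+1)\big).$$

**Lemma 2.** We have $\mathcal S=\mathcal S_{n^*}$ for some $n^*<\bar N$, and $\mathcal S$ is the largest self-holding family. Every $\mathcal S_n$ has fewer than $\bar N$ maximal members.

*Proof.* See Appendix B. ∎

**Definition 1.** Let $S$ be the sum of all safe subspaces. Let $Z$ be the largest subspace of $S^\perp$ that is invariant under every $P_a$ and is $u$-invariant for every $u$.

A *plan* consists of a set $\mathcal I$ of states, messages $u(i)$, and transitions $\delta(i,a)\in\mathcal I$ for $a\in G$. Its *domains* are the largest subspaces $Q_i$ such that
$$C_{u(i)}(Q_i)\subseteq\mathcal H_G,\qquad P_aC_{u(i)}(Q_i)\subseteq Q_{\delta(i,a)}\quad(i\in\mathcal I,\ a\in G).\tag{1}$$
They exist because (1) is preserved by sums. Their subspaces form a self-holding family, so they are safe. Let $\Pi_i$ be the projector onto $Q_i$.

The *controller of a finite plan* has memory $\mathcal I\cup\{*\}$ and starts at $*$. At $i\in\mathcal I$ it sends $u(i)$, and moves to $\delta(i,a)$ if $a\in G$ and to $*$ otherwise. At $*$ it sends a uniformly random message and moves to a uniformly random memory state. We set $\Pi_*=0$ and write $i_k$ for the memory after round $k$.

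### B. Main Result 1. Characterization of Steerability

**Theorem 1.** Let $U$ be finite and let Assumption 1 hold. The decision maker is steerable if and only if $Z=0$. More precisely:

(i) If $Z=0$, there are a controller with at most $\bar N$ memory states and constants $C<\infty$, $\lambda<1$ such that, for all $\rho_0$ and $k$,
$$\mathbb P(a_j\notin G\text{ for some }j>k)\le C\lambda^k.\tag{2}$$

(ii) If $Z\ne0$, there is $\eta>0$ such that, for every controller and every $\rho_0$ supported in $Z$,
$$\liminf_{k\to\infty}\tfrac1k\,\#\{j\le k:a_j\notin G\}\ge\eta\quad\text{almost surely.}$$

*Remark.* The subspace $Z$ does not involve the timing. Hence steerability is the same for all timings that satisfy Assumption 1.

*Proof.* We use Lemmas 3 and 4, which are proved next.

(i) Let $W_1,\dots,W_N$ be the maximal safe subspaces. Choose $u(i)$ holding $W_i$ in $\mathcal S$, and choose $\delta(i,a)$ with $P_aC_{u(i)}(W_i)\subseteq W_{\delta(i,a)}$. The domains of this plan contain the $W_i$, so their sum is $S$. Its controller has $N+1\le\bar N$ states, and Lemma 3 gives (2).

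(ii) For $\sigma\ge0$ define $r_0(\sigma)=0$ and
$$r_{n+1}(\sigma)=\min_u\int\Big[\operatorname{Tr}\big((I-P_G)e^{t\mathcal L_u}\sigma\big)+\sum_{a\in G}r_n\big(P_a(e^{t\mathcal L_u}\sigma)P_a\big)\Big]d\mu(t).\tag{3}$$
By induction, $r_n$ is continuous and homogeneous of degree one, and $0\le r_n(\sigma)\le\operatorname{Tr}\sigma$. Conditioning on the first round and using Assumption 1(a), a second induction gives, for every controller,
$$\mathbb P(\text{a wrong decision in rounds }k+1,\dots,k+n\mid\mathcal F_k)\ge\kappa^nr_n(\rho_k).\tag{4}$$

Take $n\ge1$ with $\mathcal S_n=\mathcal S$. No nonzero subspace of $Z$ is safe, since $Z\perp S$. By Lemma 4 and compactness, $r_n\ge r>0$ on the states supported in $Z$. By Lemma 1, every $\rho_k$ is supported in $Z$. So each block of $n$ rounds contains a wrong decision with conditional probability at least $\kappa^nr$. The strong law for bounded martingale differences gives the claim with $\eta=\kappa^nr/n$. ∎

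**Lemma 3 (finite-step Lyapunov function).** Suppose $Z=0$, and use the controller of a finite plan with $\sum_iQ_i=S$. Then $\ell_k=1-\operatorname{Tr}(\Pi_{i_k}\rho_k)$ is a supermartingale. There are $m\ge1$ and $\varepsilon\in(0,1)$, independent of $\rho_0$, such that
$$\mathbb P(a_{k+1}\notin G\mid\mathcal F_k)\le\ell_k,\qquad\mathbb E[\ell_{k+m}\mid\mathcal F_k]\le(1-\varepsilon)\ell_k.$$
In particular, (2) holds.

*Proof.* We use the following elementary fact.

(E) If $0\le B\le I$ and $\langle v|B|v\rangle=1$ for all unit vectors $v\in Q$, then $B$ is the projector onto $Q$ plus a positive semidefinite matrix supported in $Q^\perp$.

*Step 1: drift.* For a tuple $B=(B_i)$ of Hermitian matrices indexed by the memory states, write $B[k]=\operatorname{Tr}(B_{i_k}\rho_k)$. Let $\pi$ denote the controller's probabilities, and define
$$(\Lambda_{u,t}B)_i=e^{t\mathcal L_u^*}\Big(\sum_{a,j}\pi(j\mid i,a)P_aB_jP_a\Big),\qquad(\Lambda B)_i=\sum_u\pi(u\mid i)\int(\Lambda_{u,t}B)_i\,d\mu(t).$$
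These maps are positive and unital. Given $\mathcal F_k$, $u_{k+1}=u$ and $T_{k+1}=t$, the mean of $B[k+1]$ is $(\Lambda_{u,t}B)[k]$. Hence
$$\mathbb E\big[B[k+1]\mid\mathcal F_k\big]\ge\kappa\,(\Lambda B)[k]\qquad\text{if }B\ge0.\tag{5}$$

For $i\in\mathcal I$, Lemma 1, (1) and (E) give
$$(\Lambda_{u(i),t}\Pi)_i\ge\Pi_i,\qquad e^{t\mathcal L_{u(i)}^*}P_G\ge\Pi_i\qquad(t\ge0).\tag{6}$$
At $i=*$ both inequalities hold trivially for every message. The second inequality bounds the probability of a wrong decision by $\ell_k$. The first shows that $\Lambda\Pi-\Pi\ge0$ and that
$$\ell_k-\mathbb E[\ell_{k+1}\mid\mathcal F_k]\ge\kappa(\Lambda\Pi-\Pi)[k]\ge0.$$
Summing over $m$ rounds and applying (5) repeatedly,
$$\ell_k-\mathbb E[\ell_{k+m}\mid\mathcal F_k]\ge\kappa^m\sum_{j<m}\big(\Lambda^j(\Lambda\Pi-\Pi)\big)[k]=\kappa^m(\Lambda^m\Pi-\Pi)[k].\tag{7}$$

*Step 2: every $(\Lambda^m\Pi)_i$ is positive definite for large $m$.* These matrices increase with $m$, so their kernels stabilize. It suffices to show that, under the reference timing and from any initial pair $(i,\rho)$, we have $\mathbb E\,\Pi[m]>0$ for some $m$.

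First let $i=*$. Consider the sum of all subspaces
$$P_{a_m}C_{u_m}\cdots P_{a_1}C_{u_1}(\operatorname{supp}\rho),\qquad m\ge1.\tag{8}$$
This sum contains $\operatorname{supp}\rho$, is invariant under all $P_a$, and is $u$-invariant for all $u$. Since $Z=0$, it is not orthogonal to $S$. So one of the subspaces (8) is not orthogonal to some $Q_j$. With positive probability the controller stays at $*$ while sending $u_1,\dots,u_m$ and then moves to $j$. Lemma 1 now gives $\mathbb E\,\Pi[m]>0$.

Next let $i\in\mathcal I$. If a wrong decision has positive probability, then so does reaching $*$, and the previous case applies. Otherwise, the subspaces $\sum_{k\ge0}\operatorname{supp}\mathbb E[\rho_k1_{\{i_k=j\}}]$, $j\in\mathcal I$, satisfy (1) by Lemma 1. Then $\operatorname{supp}\rho\subseteq Q_i$, so $\Pi[0]=1$.

*Step 3: contraction.* Fix $m$ as in Step 2. Since $\Pi\le\Lambda^m\Pi\le I$, fact (E) gives $\Lambda^m\Pi-\Pi\ge\varepsilon'(I-\Pi)$ for some $\varepsilon'\in(0,1)$. Then (7) gives the contraction with $\varepsilon=\kappa^m\varepsilon'$. The probability in (2) is at most $\sum_{j\ge k}\mathbb E\ell_j\le\sum_{j\ge k}(1-\varepsilon)^{\lfloor j/m\rfloor}$. ∎

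**Lemma 4.** If $r_n(\sigma)=0$, then $\operatorname{supp}\sigma\in\mathcal S_n$.

*Proof.* The case $n=0$ is trivial. Suppose $r_{n+1}(\sigma)=0$, with minimizer $u$ in (3). The integrand is continuous and nonnegative, so it vanishes on the support of $\mu$.

For each tuple $W=(W_a)_{a\in G}$ of maximal members of $\mathcal S_n$, let $B_W$ be the projector onto the orthogonal complement of $\bigoplus_{a\in G}(W_a\cap\mathcal H_a)$. It commutes with every $P_a$. By the induction hypothesis, at each $t$ in the support of $\mu$ one of the finitely many functions $\operatorname{Tr}(B_We^{t\mathcal L_u}\sigma)$ vanishes. By Assumption 1(b), one of them vanishes identically. For that $W$, Lemma 1 gives $C_u(\operatorname{supp}\sigma)\subseteq\bigoplus_{a\in G}(W_a\cap\mathcal H_a)$. Thus $u$ holds $\operatorname{supp}\sigma$ in $\mathcal S_n$. ∎

We record a consequence of (6) that also holds for countably infinite plans. Follow a plan from the pair $(i,\rho)$, and replace $\Pi[k]$ by zero from the first wrong decision onward. The result is a submartingale with values in $[0,1]$, so
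$$\mathbb P(\text{no wrong decision ever occurs})\ge\operatorname{Tr}(\Pi_i\rho).\tag{9}$$

Because finite plans suffice, the machine can search through them, in the spirit of universal adaptive stabilization [20].

**Corollary 1.** Fix the actions, $G$ and a finite $U$. One controller makes the expected number of wrong decisions finite for every steerable model, every initial state and every timing that satisfies Assumption 1.

*Proof.* A *trial* consists of a nonempty word of messages, a finite plan and a state of that plan. There are countably many trials. Fix a law on them with full support and finite mean word length $\bar m$. The controller draws a trial, sends the word, follows the plan until a wrong decision, and repeats.

Suppose a trial begins at $\rho$. By (9) and Assumption 1(a), it never ends with probability at least $\operatorname{Tr}(B\rho)$ for a fixed matrix $B\ge0$. The argument following (8), applied to the plan of Theorem 1, shows that $B$ can be taken positive definite, say $B\ge\varepsilon I$. The expected number of trials is at most $1/\varepsilon$. The expected number of wrong decisions is therefore at most $(\bar m+1)/\varepsilon$. ∎

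### C. Main Result 2. Two Target Actions and Classical Decision Makers

Let $\mathcal P\sigma=\sum_aP_a\sigma P_a$. We say that the model *obeys total probability* if
$$\mathcal Pe^{s\mathcal L_u}\mathcal Pe^{t\mathcal L_u}\mathcal P=\mathcal Pe^{(s+t)\mathcal L_u}\mathcal P\qquad(u\in U,\ s,t\ge0).\tag{10}$$
In words, averaging over an intermediate decision has the same effect as omitting it.

A *classical Markov* model has $H_u=0$ and jump operators $|k\rangle\langle j|$ in a basis that diagonalizes all $P_a$. This is the case $\phi_1=1$ of [1]. Such generators preserve the range of $\mathcal P$, so (10) holds.

Let $K_u$ be the largest $u$-invariant subspace of $\mathcal H_G$ that is invariant under all $P_a$.

**Theorem 2.** Let $U$ be finite and let Assumption 1 hold. Suppose that $|G|\le2$ or that (10) holds. Then $S=\sum_uK_u$, and steerability is decidable in polynomial time from rational data. One controller with $|U|+1$ memory states, independent of the generators, achieves (2) for every steerable model of this kind.

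*Proof.* Consider the plan with $\mathcal I=U$ that sends $u$ in state $u$ and has $\delta(u,a)=u$. Its domains contain the $K_u$, so each $K_u$ is safe. A safe subspace $V$ lies in the sum of the safe subspaces $P_aV$. It therefore suffices to show that every safe $V\subseteq\mathcal H_a$, $a\in G$, lies in some $K_u$.

Suppose $|G|\le2$. Enlarge $V$ to be maximal among the safe subspaces of $\mathcal H_a$. Let $u$ hold it in $\mathcal S$, and put $C=C_u(V)$. The subspace $P_aC$ is safe and contains $V$. By maximality, $P_aC=V\subseteq C$. If $b$ is a second target action, then $P_b=I-P_a$ on $\mathcal H_G$, so $P_bC\subseteq C$ too. The remaining projectors vanish on $C$. Hence $V\subseteq C\subseteq K_u$.

Suppose instead that (10) holds. Let $u$ hold $V$ in $\mathcal S$, let $\sigma\ge0$ have support $V$, and put $\sigma_t=\mathcal Pe^{t\mathcal L_u}\sigma$. By Lemma 1,
$$C':=\sum_{t\ge0}\operatorname{supp}\sigma_t=\bigoplus_{b\in G}P_bC_u(V).$$
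Since $\mathcal P\sigma=\sigma$, (10) gives $\mathcal Pe^{s\mathcal L_u}\sigma_t=\sigma_{s+t}$. Every $\tau\ge0$ satisfies $\operatorname{supp}\tau\subseteq\operatorname{supp}\mathcal P\tau$, so $e^{s\mathcal L_u}\sigma_t$ is supported in $C'$. By Lemma 1, $C'$ is $u$-invariant. Hence $V\subseteq C'\subseteq K_u$.

Thus $S=\sum_uK_u$, and Lemma 3 applies to the plan above whenever $Z=0$.

Each $K_u$, and then $Z$, is the largest subspace of a known subspace that is invariant under known matrices. Its orthogonal complement is found by applying the adjoint matrices to a basis of the known complement and adding independent vectors until none arises. At most $d$ vectors are added, each obtained by at most $d$ multiplications. This takes polynomial time. ∎

### D. Example. Failure of Constant Messages for Three Actions

Take basis vectors $|0\rangle,|1\rangle,|2\rangle,|\times\rangle$, one per action, and $G=U=\mathbb Z_3$. Let $H_c$ exchange $|c\rangle$ with $(|c+1\rangle+|c+2\rangle)/\sqrt2$, and exchange $|\times\rangle$ with $(|c+1\rangle-|c+2\rangle)/\sqrt2$.

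From $|c\rangle$, message $c$ never produces the wrong action $\times$, because the two amplitudes leading to it cancel. A decision $c+1$ or $c+2$ destroys this cancellation, and every $K_c$ is zero. Yet a machine that always sends the last action as its next message keeps all decisions in $G$. Here $S=\mathcal H_G$ and $Z=0$.

To summarize, steerability reduces to finding the safe subspaces. With two target actions they are kept safe by constant messages. With three, the machine may have to follow the decisions.

## IV. Complexity of Steering to Three Target Actions

This section determines how hard it can be to follow the decisions. We state three theorems and then give the construction that they share.

### A. Main Result 3. Ackermann-Completeness, Memory and Undecidability

**Theorem 3.** For finite message sets and rational data, deciding steerability under Assumption 1 is ACKERMANN-complete. Hardness holds for Hamiltonian models with three target actions and one other action.

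**Theorem 4.** For all $n,m\ge1$ there is a Hamiltonian model with three target actions, dimension $24(n+2)$ and $O(n^2+m)$ messages that has the following properties under Assumption 1. It is steerable. Every finite-state controller with at most $A_n(m)$ memory states suffers infinitely many wrong decisions almost surely, from every initial state.

*Remark.* Theorem 1 bounds the memory by $A_{d+5}(2(|U|+d+1))$. The level of the Ackermann hierarchy needed in dimension $d$ is thus determined up to a constant factor.

**Theorem 5.** Let $U=[-1,1]$. Suppose Assumption 1(a) holds and the support of $\mu$ has a finite accumulation point. Steerability is undecidable for Hamiltonian models with $d=48$ and three target actions, where $u\mapsto H_u$ is $C^2$ and piecewise rational, with rational coefficients and breakpoints.

Theorems 3 and 4 are proved in Sec. IV-C, and Theorem 5 in Appendix D.

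### B. Encoding a Counter Program in the Decision Maker

A *counter program* has counters $x\in\mathbb N^p$ and finitely many lines $q=1,2,\dots$. Each line has one of three forms:

- "op; goto $q'$", where op is skip, $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{reset}_j$;
- "goto $q'$ or $q''$";
- "halt".

A reset sets $x_j$ to zero, and a decrement blocks the run if $x_j=0$. The program *can halt* if some run from the configuration $(1,\mathbf 0)$ reaches a halt line. Deciding this is ACKERMANN-hard [13], [14]. By inserting lines, we may assume that the first target of every branching line is a skip line.

In the encoding, the human's decisions choose the run. The machine must execute that run, except that it may object to the decrement of a zero counter. Reaching a halt line exposes it to a wrong decision.

*State space.* Let $e^{i\theta}=(3+4i)/5$ and $\psi_m=(\cos m\theta,\sin m\theta)$. The number $e^{i\theta}$ is not an algebraic integer, so it is not a root of unity. Hence the rational unit vectors $\psi_m$, $m\in\mathbb Z$, are pairwise nonparallel. Put
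$$R=\mathbb C^p\otimes\mathbb C^2,\qquad X(x)=\operatorname{span}\{e_j\otimes\psi_{x_j}:1\le j\le p\}.$$
We call $e_j\otimes\mathbb C^2$ *block $j$*. Let $Y_j\subseteq R$ consist of the vectors whose block $j$ is a multiple of $\psi_0=(1,0)$.

Take $\mathcal H=\mathbb C^2\otimes\mathbb C^3\otimes\mathbb C^2\otimes R$, of dimension $24p$. The target actions $c\in\mathbb Z_3$ have $P_c=|0\rangle\langle0|\otimes|c\rangle\langle c|\otimes I$. The wrong action has projector $|1\rangle\langle1|\otimes I$. For a subspace $X\subseteq R$ write
$$[c,q,X]=|0\rangle\otimes|c\rangle\otimes\psi_q\otimes X.$$
We add a line $0$, which restarts the program.

*Messages.* A *move* at line $q$ consists of two successor lines $(q_1,q_2)$, subspaces $Y,Y'\subseteq R$, and a Hermitian operator $h$ on the external direct sum $Y\oplus Y'$. A move yields one message for each $c\in\mathbb Z_3$. To define it, let $J:Y\oplus Y'\to\mathbb C^3\otimes\mathbb C^2\otimes R$ be the isometry
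$$J(y,y')=|c\rangle\otimes\psi_q\otimes y+\Big(\tfrac35|c+1\rangle\otimes\psi_{q_1}+\tfrac45|c+2\rangle\otimes\psi_{q_2}\Big)\otimes y'.$$
In block form with respect to the first factor of $\mathcal H$, set
$$H_u=\begin{pmatrix}JhJ^\dagger&I-JJ^\dagger\\ I-JJ^\dagger&0\end{pmatrix}.\tag{11}$$
For $X\subseteq Y$, take the smallest $h$-invariant subspace containing $X\oplus0$. Let $X^0$ and $X^1$ be its projections onto $Y$ and $Y'$.

**Lemma 5.** Let $u$ be the message (11), and let $V\ne0$ lie in a single target action subspace. Then $C_u(V)\subseteq\mathcal H_G$ if and only if $V=[c,q,X]$ for some $X\subseteq Y$. In that case the three subspaces $P_aC_u(V)$ are
$$[c,q,X^0],\qquad[c+1,q_1,X^1],\qquad[c+2,q_2,X^1].$$

*Proof.* Identify the range of $J$ with a subspace of $\mathcal H_G$. It is invariant under $H_u$, which acts on it as $JhJ^\dagger$. If $v$ and $H_uv$ both lie in $\mathcal H_G$, then (11) shows that $v$ is in this range. So $C_u(V)\subseteq\mathcal H_G$ exactly when $V$ lies in the range of $J$.

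A vector $J(y,y')$ with $y'\ne0$ has nonzero components in two action subspaces, so it cannot belong to $V$. This gives the stated form of $V$. Projecting the $H_u$-invariant subspace generated by $V$ gives the three subspaces. ∎

We use two kinds of operators $h$. For a unitary $O$ on $R$, the move $\mathrm{swap}(Y,O)$ has $Y'=OY$ and $h(y,y')=(O^{-1}y',Oy)$. It gives $X^0=X$ and $X^1=OX$.

The *path* through orthonormal vectors $b_1,\dots,b_r$ is $h=\sum_{i<r}(|b_i\rangle\langle b_{i+1}|+|b_{i+1}\rangle\langle b_i|)$. If the last nonzero coordinate of $v$ is the $i$-th, then that of $h^jv$ is the $(i+j)$-th, for $j\le r-i$. This gives the following fact about subspaces of $\operatorname{span}(b_1,\dots,b_r)$.

(P) An invariant subspace containing such a $v$ projects onto all of $\operatorname{span}(b_i,\dots,b_r)$. In particular, no nonzero invariant subspace is orthogonal to $b_r$ or, by symmetry, to $b_1$.

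The moves are as follows.

| Line | Move | Successors |
|---|---|---|
| skip; goto $q'$ | $\mathrm{swap}(R,I)$ | $(q',0)$ |
| $\mathrm{inc}_j$ or $\mathrm{dec}_j$; goto $q'$ | $\mathrm{swap}(R,O)$, where $O$ rotates block $j$ by $\theta$ or $-\theta$ | $(q',0)$ |
| $\mathrm{dec}_j$, second move (the *objection*) | $\mathrm{swap}(Y_j,I)$ | $(0,0)$ |
| goto $q'$ or $q''$ | $\mathrm{swap}(R,I)$ | $(q',q'')$ |
| $\mathrm{reset}_j$; goto $q'$ | $Y=R$, $Y'=Y_j$, $h=h_j$ | $(q',0)$ |
| line $0$ | $Y=R$, $Y'=X(\mathbf 0)$, $h=h_0$ | $(1,1)$ |
| halt | none | none |

The operator $h_j$ exchanges the two copies of each block other than $j$. On the remaining three dimensions it is the path through $(e_j\otimes(0,1),0)$, $(e_j\otimes\psi_0,0)$ and $(0,e_j\otimes\psi_0)$. The operator $h_0$ is the path through the $2p$ standard basis vectors of $Y$, followed by the $p$ vectors $e_j\otimes\psi_0$ of $Y'$.

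These moves have three properties.

(M1) At line $0$, every $X\ne0$ has $X^1=X(\mathbf 0)$. This follows from (P).

(M2) For every move, $X\ne0$ implies $X^1\ne0$. For a reset, use the exchange if some vector of $X$ has a nonzero block other than $j$, and use (P) otherwise.

(M3) For $\mathrm{reset}_j$, put $\hat X=X(x)+e_j\otimes\mathbb C^2$, and let $x'$ be $x$ with $x_j$ set to zero. If $X(x)\subseteq X\subseteq\hat X$, then $X^0\subseteq\hat X$ and $X^1=X(x')$. Indeed, $\hat X\oplus X(x')$ is $h_j$-invariant, while the exchanges and (P) give $X^1\supseteq X(x')$.

Finally we add a *mixing message*. Let $\beta_1,\dots,\beta_{12p}$ be the standard basis of $\mathbb C^3\otimes\mathbb C^2\otimes R$, with $\beta_1=|0\rangle\otimes\psi_0\otimes e_1\otimes\psi_0$. The mixing Hamiltonian is the path through
$$|0\rangle\beta_1,\ |1\rangle\beta_1,\ |0\rangle\beta_2,\ |1\rangle\beta_2,\ \dots,\ |1\rangle\beta_{12p}.$$
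By (P), none of its nonzero invariant subspaces lies in $\mathcal H_G$, and none is orthogonal to $[0,0,R]$.

All these matrices are rational and symmetric, and can be computed from the program in polynomial time.

**Lemma 6.** Let $\mathcal T$ be a self-holding family of this model.

(i) If $[c,q,X(x)]\in\mathcal T$ and a run leads from $(q,x)$ to $(q',x')$, then $[c',q',X(x')]\in\mathcal T$ for some $c'$, and $q'$ is not a halt line.

(ii) If $\mathcal T$ has a nonzero member, then $[c,1,X(\mathbf 0)]\in\mathcal T$ for some $c$.

(iii) If the program cannot halt, then $[0,0,R]$ is safe.

*Proof.* (i) The mixing message holds no nonzero subspace. Since the $\psi_q$ are nonparallel, Lemma 5 shows that a message holding $[c,q,X(x)]$ comes from a move at line $q$. So $q$ is not a halt line. If the run executes $\mathrm{dec}_j$ there, then $x_j\ge1$ and $X(x)\not\subseteq Y_j$, which excludes the objection. The move is therefore determined. By Lemma 5 and (M3), one of the resulting subspaces encodes the next configuration of the run. Now use induction along the run.

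(ii) Some nonzero member lies in a single $\mathcal H_c$. By Lemma 5 it has the form $[c,q,X]$. Every move has line $0$ as a successor, except those at line $0$ itself and at branching lines, and the latter lead to a skip line. By (M2), at most two moves give a nonzero member $[c',0,X']$. Now apply (M1).

(iii) For all $c$, take $[c,0,R]$, and take $[c,q,X(x)]$ for all configurations $(q,x)$ reachable from $(1,\mathbf 0)$. At reset lines replace $X(x)$ by $\hat X$. No halt line occurs. Use the objection at a $\mathrm{dec}_j$ line when $x_j=0$, and the ordinary move in every other case. Lemma 5, (M1) and (M3) show that these spaces and their subspaces form a self-holding family. ∎

### C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* If the program can halt, Lemma 6(i) and (ii) give $S=0$, so $Z=\mathcal H$. If it cannot, then $[0,0,R]\subseteq S$, and the mixing message forces $Z=0$. By Theorem 1, the model is steerable exactly when the program cannot halt. This proves hardness, since ACKERMANN is closed under complement.

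For membership, compute the maximal members of $\mathcal S_0,\mathcal S_1,\dots$ by the rule in Appendix B until two consecutive families agree. Then compute $S$ and $Z$. By Lemma 2 there are at most $\bar N$ stages, each with at most $|U|\bar N^d$ candidate subspaces. Each candidate is cut out by at most $d$ linear forms. Each such form is a coordinate form or a form of the previous stage, composed with at most $d+1$ of the matrices $P_a$, $D_u$, $L_{u,j}$. The running time is thus elementary in $\bar N$ and the input size, which places the problem in ACKERMANN. ∎

*Proof of Theorem 4.* Encode the program of Lemma 7 below. It cannot halt, so the model is steerable. Consider a finite-state controller that, from some initial state, suffers finitely many wrong decisions with positive probability.

Under the reference timing, the probability of a wrong decision within $r$ rounds from $(i,\rho)$ is $\operatorname{Tr}(B_{i,r}\rho)$, where $B_{i,r}\ge0$ increases with $r$. Put $Q_i=\bigcap_r\ker B_{i,r}$. Suppose all $Q_i$ are zero. Then $B_{i,r}\ge\varepsilon I$ for all $i$, for some $r$ and some $\varepsilon>0$. Under the actual timing, each block of $r$ rounds then contains a wrong decision with conditional probability at least $\kappa^r\varepsilon$. This contradicts the choice of controller, so some $Q_i$ is nonzero.

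Let $u$ have positive probability in memory state $i$. By Lemma 1, $C_u(Q_i)\subseteq\mathcal H_G$, and $P_aC_u(Q_i)\subseteq Q_j$ whenever $j$ can follow $(i,u,a)$. So the subspaces of the $Q_i$ form a self-holding family with a nonzero member.

By Lemmas 6 and 7, for each $z=0,\dots,A_n(m)$ some $Q_i$ contains a subspace $[c_z,q_*,X(\mathbf 0,z)]$. Suppose the same $Q_i$ serves two values $z\ne z'$. One message holds $Q_i$, so Lemma 5 gives $c_z=c_{z'}$. Since $\psi_z$ and $\psi_{z'}$ span $\mathbb C^2$, the space $Q_i$ then contains $[c_z,q_*,X(\mathbf 0,z'')]$ for every $z''$. For $z''=A_n(m+1)$ this contradicts Lemma 6(i). The controller therefore has at least $A_n(m)+1$ memory states. ∎

**Lemma 7.** For $n,m\ge1$ there is a counter program with $n+2$ counters, $O(n^2+m)$ lines and a distinguished line $q_*$ such that:

(i) the program cannot halt;

(ii) $(q_*,(\mathbf 0,z))$ is reachable from $(1,\mathbf 0)$ for every $z\le A_n(m)$;

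(iii) some run from $(q_*,(\mathbf 0,A_n(m+1)))$ reaches a halt line.

*Proof.* See Appendix C. ∎

To summarize, three target actions let the decision maker run an arbitrary counter program with resets. To object at the right moments, the machine must keep track of the counters.

## V. Conclusion and Extensions

For finitely many messages and timings that satisfy Assumption 1, we characterized the Lindbladian decision makers that can be steered into a class of actions from every initial state. Whenever steering is possible, it is possible with finite memory, at an exponential rate, and with a finite-step Lyapunov function as a certificate.

The cost depends on interference. Under the total probability condition (10), the problem is polynomial for any number of target actions. Without it, the problem remains polynomial for two target actions and becomes Ackermann-complete for three.

The lower bounds rely on exact cancellations and on the demand that wrong decisions stop altogether. They leave open the cost of achieving a small positive error rate. It would also be useful to find psychologically motivated model classes that violate (10) and still admit efficient synthesis.

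## Appendix: Additional Proofs

### A. Proof of Lemma 1

We drop the index $u$ and put $V=\sum_{t\ge0}\operatorname{supp}(e^{t\mathcal L}\sigma)$. The generator preserves the linear space of matrices supported on an invariant subspace. Hence $V\subseteq C(\operatorname{supp}\sigma)$.

For the reverse inclusion, choose a finite sum $\tau=\sum_ie^{t_i\mathcal L}\sigma$ with support $V$. Let $B$ be the projector onto $V^\perp$. Then $B\,e^{t\mathcal L}\tau=0$ for all $t\ge0$, and differentiation at zero gives
$$BD\tau+\sum_j\gamma_jBL_j\tau L_j^\dagger=0.$$
Multiplying on the right by $B$ gives $\sum_j\gamma_jBL_j\tau L_j^\dagger B=0$. So $BL_j\tau=0$ for each $j$, and then $BD\tau=0$. Thus $V$ is invariant and equals $C(\operatorname{supp}\sigma)$.

Finally, $v$ is orthogonal to $\operatorname{supp}(\mathcal E\sigma)$ exactly when $\langle v|e^{t\mathcal L}\sigma|v\rangle$ vanishes on the support of $\mu$. By Assumption 1(b), this happens exactly when it vanishes for all $t$. ∎

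### B. Proof of Lemma 2

Let $N_n$ be the number of maximal members of $\mathcal S_n$, so $N_0=1$. For a message $u$ and a tuple $(W_a)_{a\in G}$ of maximal members of $\mathcal S_n$, form the largest $u$-invariant subspace of $\bigoplus_{a\in G}(W_a\cap\mathcal H_a)$. The family $\mathcal S_{n+1}$ consists exactly of the subspaces of these candidates. Hence $N_{n+1}\le|U|N_n^d$.

Put $s=|U|+d+1$, $g_0(x)=x^x$ and $s_n=g_0^n(s)$. By induction, $N_n\le s_n$.

Let $\nu_n\in\mathbb N^{d+1}$ count the maximal members of $\mathcal S_n$ of dimensions $d,d-1,\dots,0$, in that order. Suppose $\mathcal S_{n+1}\ne\mathcal S_n$. Choose $V\in\mathcal S_n\setminus\mathcal S_{n+1}$ of largest dimension $e$. It is maximal in $\mathcal S_n$, because any larger member would belong to $\mathcal S_{n+1}$. The two families agree in dimensions above $e$. So they have the same maximal members in those dimensions, and each maximal member of $\mathcal S_{n+1}$ of dimension $e$ is maximal in $\mathcal S_n$. Thus $\nu_{n+1}$ is lexicographically smaller than $\nu_n$. If instead $\mathcal S_{n+1}=\mathcal S_n$, the chain is constant from then on.

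Define $g_{j+1}(x)=g_j^{x+1}(x)$. We claim that for $0\le j\le d+1$ and every $n$ there is $n'\ge n$ with $s_{n'}\le g_j(s_n)$ such that one of the following holds:

- $\mathcal S_{n'}=\mathcal S$;
- the first $d+1-j$ coordinates of $\nu_{n'}$ are lexicographically smaller than those of $\nu_n$.

For $j=0$, take $n'=n+1$. To pass from $j$ to $j+1$, apply the claim $s_n+1$ times in succession. If the chain has not stabilized and the first $d-j$ coordinates have not changed, then the next coordinate has decreased $s_n+1$ times. This is impossible, since it started at most at $s_n$.

For $j=d+1$ only the first alternative can hold. Taking $n=0$, we obtain $n^*$ with $\mathcal S_{n^*}=\mathcal S$ and $s_{n^*}\le g_{d+1}(s)$. So $n^*$ and all $N_n$ are at most $g_{d+1}(s)$.

It remains to show that $2g_j(x)\le A_{j+4}(2x)$ for $x\ge2$. Since $A_3(y)=2^{y+3}-3\ge2^y$, we have $A_4(2x)\ge2^{4^x}\ge2x^x$. Inductively, using $A_{j+4}^x(1)\ge2x$,
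$$2g_{j+1}(x)\le A_{j+4}^{x+1}(2x)\le A_{j+4}^{2x+1}(1)=A_{j+5}(2x).$$
Hence $g_{d+1}(s)<\bar N$.

The family $\mathcal S=\mathcal S_{n^*}=\mathcal S_{n^*+1}$ is self-holding. Any self-holding family lies in every $\mathcal S_n$, by induction. ∎

### C. Proof of Lemma 7

Following the method of [13], we compute the Ackermann function forward and backward in such a way that errors can only lose value. The counters are $w_0,\dots,w_n,z$. Their *value* is
$$\operatorname{val}(w,z)=A_n^{w_n}\circ\cdots\circ A_0^{w_0}(z).$$
The program first sets $w_n=1$ and $z=m$ by increments, which gives the value $A_n(m)$. It then goes to $q_*$, where it may choose any routine below, with $0\le i<n$. Every routine except *exit* returns to $q_*$. A "loop" repeats its body any number of times, including zero.

- *lose*: dec $z$.
- $F_0$: dec $w_0$; inc $z$.
- $\bar F_0$: dec $z$; inc $w_0$.
- $F_{i+1}$: dec $w_{i+1}$; reset $w_0,\dots,w_i$; inc $w_i$; loop (dec $z$; inc $w_i$); reset $z$; inc $z$.
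- $\bar F_{i+1}$: dec $z$; dec $w_i$; reset $z,w_0,\dots,w_{i-1}$; loop (dec $w_i$; inc $z$); reset $w_i$; inc $w_{i+1}$.
- *exit*: dec $w_n$; dec $z$ a total of $m+1$ times; halt.

No routine that returns to $q_*$ increases the value. This is clear for *lose*, and $F_0$ and $\bar F_0$ preserve the value. For the other two, let $(w,z)$ be the counters on entry and $r$ the number of loop iterations.

For $F_{i+1}$, put $\Phi=A_n^{w_n}\circ\cdots\circ A_{i+1}^{w_{i+1}-1}$. The old value is at least $\Phi(A_{i+1}(z))$. The new value is $\Phi(A_i^{r+1}(1))=\Phi(A_{i+1}(r))$, with $r\le z$.

For $\bar F_{i+1}$, put $\Phi=A_n^{w_n}\circ\cdots\circ A_{i+1}^{w_{i+1}}$. The routine requires $z,w_i\ge1$, so the old value is at least $\Phi(A_i^{w_i}(1))=\Phi(A_{i+1}(w_i-1))$. The new value is $\Phi(A_{i+1}(r))$, with $r\le w_i-1$.

The exit requires $w_n\ge1$ and $z\ge m+1$, hence a value of at least $A_n(m+1)>A_n(m)$. This proves (i).

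If $w\ne\mathbf 0$, apply $F_j$ for the least $j$ with $w_j>0$, running its loop, if it has one, $z$ times. This preserves the value and decreases $(w_n,\dots,w_0)$ lexicographically. The step is undone by $\bar F_j$ with its loop run fully. So there are runs in both directions between any $(w,z)$ and $(\mathbf 0,\operatorname{val}(w,z))$.

Together with *lose*, this proves (ii). It also gives a run from $(\mathbf 0,A_n(m+1))$ to a configuration with $w_n=1$ and $z=m+1$, from which the exit succeeds. This proves (iii). ∎

### D. Proof of Theorem 5

We reduce from the undecidable halting problem for deterministic two-counter machines started with zero counters [19]. Their lines are "$\mathrm{inc}_j$; goto $q'$", "if $x_j=0$ goto $q'$, else $\mathrm{dec}_j$ and goto $q''$", and "halt".

*Construction.* Use the space of Sec. IV-B with $p=2$, and keep line $0$ and the mixing message. For $s\in[0,1]$ let $\chi(s)=(2s,1-s^2)/(1+s^2)$. These unit vectors are pairwise nonparallel, and $\chi(1)=\psi_0$. Redefine
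$$X(x)=\operatorname{span}\{e_j\otimes\chi(2^{-x_j}):j=1,2\}.$$
Let $Y_j(s)$ consist of the vectors whose block $j$ is a multiple of $\chi(s)$. Let $O_j(s,s')$ be the rotation of block $j$ that takes $\chi(s)$ to $\chi(s')$. The moves are:

- at an increment line, $\mathrm{swap}(Y_j(s),O_j(s,s/2))$ for $s\in[0,1]$, with successors $(q',0)$;
- at a test line, $\mathrm{swap}(Y_j(1),I)$ with successors $(q',0)$, and $\mathrm{swap}(Y_j(s),O_j(s,2s))$ for $s\in[0,\frac12]$ with successors $(q'',0)$.

The resulting Hamiltonians form finitely many rational arcs and points. Join them into one curve by straight segments to and from $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. At every added Hamiltonian the lower left block is positive definite or unitriangular. It is therefore invertible, so no nonzero invariant subspace lies in $\mathcal H_G$. Parametrize the curve by $[-1,1]$, traversing each piece through $\tau\mapsto10\tau^3-15\tau^4+6\tau^5$, $\tau\in[0,1]$, to make it $C^2$.

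Assumption 1(b) holds, so Lemmas 1 and 5 still apply. Since $U$ is compact, the functions $r_n$ in (3) are still continuous, and (4) still holds.

*Suppose the counter machine does not halt.* Consider the countable plan that tracks the last action, the line and the counters, and uses the move with $s=2^{-x_j}$. The spaces $[c,0,R]$ and $[c,q,X(x)]$, for $(q,x)$ on the run, satisfy (1) for this plan. Let $\Pi$ be the projector onto $[0,0,R]$; it commutes with all $P_a$.

The controller repeats the following attempt. It sends the mixing message once, then follows the plan from action $0$ and line $0$ until a wrong decision occurs. By (9), an attempt never ends with conditional probability at least $\kappa\min_\rho\operatorname{Tr}(\Pi\,\mathcal E_{\rm mix}\rho)$. This is positive by Lemma 1, (P) and compactness. So the model is steerable.

*Suppose the counter machine halts after $L$ steps.* We show that $r_{L+4}(\sigma)>0$ for every nonzero $\sigma\ge0$. By compactness and (4), the model is then not steerable.

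If $r_{n+1}(\sigma)=0$ with minimizer $u$, then $C_u(\operatorname{supp}\sigma)\subseteq\mathcal H_G$. Moreover, the matrices $\sigma_a=P_a(e^{t\mathcal L_u}\sigma)P_a$, $a\in G$, satisfy $r_n(\sigma_a)=0$ for every $t$ in the support of $\mu$. By Lemma 1 and Assumption 1(b), we can choose $t$ so that $\sigma_a$ has positive weight on block $j$ whenever $P_aC_u(\operatorname{supp}\sigma)$ is not orthogonal to that block. Call the passage from $\sigma$ to such a $\sigma_a$ a *descent*.

Say that $\sigma$ has *type* $(q,x)$ if it is supported in some $[c,q,X(x)]$ and has positive weight on both blocks. Assume $r_{L+4}(\sigma)=0$ with $\sigma\ne0$. One descent gives a nonzero matrix supported in a single action subspace. By Lemma 5, at most one more gives a nonzero matrix at line $0$. By (M1), the next gives type $(1,\mathbf 0)$.

At type $(q,x)$, Lemma 5 and the positive weight on block $j$ force the move with $s=2^{-x_j}$. So a descent gives the type of the next configuration of the counter machine. After at most $L+3$ descents in total we reach a nonzero $\sigma'$ at a halt line, with $r_n(\sigma')=0$ for some $n\ge1$. But no message satisfies $C_u(\operatorname{supp}\sigma')\subseteq\mathcal H_G$ there. This is a contradiction. ∎
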